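\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\pE}{\mathsf{E}}
\newcommand{\pN}{\mathsf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Recovering a Directed Metric Graph from\\ One Realisation of a Gaussian Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
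Gaussian models on directed metric graphs take the direction of flow and the mixing coefficients at the vertices as given. We determine when these can be learned from a single realisation of a directed Whittle--Mat\'ern field of order $\alpha>1/2$. If $\alpha$ is not an integer, the paths on the separate edges almost surely determine how the edges are joined, which way they point, and every vertex coefficient. The only ambiguity is a global reversal when all vertex matrices are orthogonal. Such recovery is impossible for every integer $\alpha$. We then find the optimal rate for estimating a vertex matrix from order $n$ noisy or exact observations. The rate is polynomial when there are few unknown coefficients. Otherwise there is no consistent estimator at integer orders, and the rate is $\log n$ at half-integer orders and $\sqrt{\log n}$ at all other orders. In both logarithmic regimes an explicit estimator attains the optimal limit law. The graph may contain directed cycles.
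\end{abstract}

\noindent\textbf{Keywords:} directed metric graphs, equivalence of Gaussian measures, identifiability, infill asymptotics, river networks, Whittle--Mat\'ern fields.

\section{Introduction}\label{sec:intro}

Measurements on rivers, pipes and roads often form a single snapshot of a quantity that is carried by a flow. A model for such data has to specify the direction of the flow on each edge and how the inflows are mixed at each junction. Neither is always known.

The tail-up and tail-down models of \citet{Hoef06} and \citet{Hoef10} describe directed dependence on trees by moving averages, and \citet{Marchesin26} give a convolution construction on more general directed networks. \citet{BSKW26} define fields on general directed metric graphs by the equation $(\kappa+\partial_\Gamma)(\tau u)=\dot W$ and linear vertex conditions. In their traffic application, a fifth of the edges are reversed on the basis of external map data, and the choice of mixing weights affects the predictions even more than this correction does. They note that the weights might be estimated, and they propose smoother directed fields as a next step.

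The existing infill theory does not say whether such estimation is possible. It treats the variance, range and smoothness of Mat\'ern fields \citep{Zhang04} and the coefficients of fractional elliptic operators \citep{BK23}. On metric graphs it covers the symmetric fields of \citet{BSW24}, with the graph and the vertex conditions held fixed \citep{BSW23}. There are also two reasons to expect a negative answer. A stationary Gaussian process has the same law in both directions, and one realisation shows each junction only once.

The goal of this work is to settle the question for the fields
\begin{equation}\label{eq:spde}
(\kappa+\partial_\Gamma)^{\alpha}(\tau u)=\dot W,\qquad \alpha>1/2 .
\end{equation}
The negative answer turns out to be correct only for integer $\alpha$. For every other order, a junction leaves a trace at every small length scale, and these scales act as replicates. Theorem~\ref{thm:ident} shows that one realisation then determines the whole network, and it characterises equivalence of the Gaussian measures. Theorem~\ref{thm:rates} gives the optimal rate for estimating a vertex matrix, for every order and every vertex degree, with the exact constant when the rate is logarithmic. If $\delta$ is the distance from $\alpha$ to the nearest integer, the information per unit of logarithmic scale is
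\[
\pi^{-1}\,\delta\tan(\pi\delta).
\]
This vanishes at the integers. It diverges at the half-integers, where the problem becomes a cointegrating regression with the limit law familiar from \citet{Phillips91}.

The closest earlier results concern one process on the line. \citet[Section~5.3]{Picard11} shows that, for Hurst index other than $1/2$, fractional Brownian motion and the Riemann--Liouville process have singular laws near the origin, and that the joint law of the increments on two adjacent intervals is singular to the product law. For separated intervals the mutual information is studied by \citet{NS09}. This singularity is the mechanism that we exploit. The logarithmic change of scale goes back to \citet{Lamperti62}, and our expression for the influence of the past is related to the prediction formulas of \citet{GN96} and \citet{NP00}. To our knowledge, the recovery of a network and the optimal rates are new, including the rates for $\alpha=1$.

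Section~\ref{sec:model} defines the fields and reduces them to a local model. Section~\ref{sec:ident} treats a fully observed realisation and Section~\ref{sec:inference} treats discrete observations. Section~\ref{sec:discussion} discusses the scope of the results. The proofs are in Appendix~\ref{app:proofs}.

\section{Directed metric graphs and directed Whittle--Mat\'ern fields}\label{sec:model}

\subsection{Networks}

Let $\Gamma=(\mathcal V,\mathcal E)$ be a finite connected directed metric graph with edges $[0,\ell_e]$. Loops and multiple edges are allowed. We choose the unit of length so that all $\ell_e\ge4$, which only rescales $\kappa$ and $\tau$. Let $\widetilde{\mathcal V}$ be the set of the $2|\mathcal E|$ edge ends. Each end is a \emph{tail}, where the flow enters the edge, or a \emph{head}, where it leaves. Functions are defined edgewise, and $u_a(x)$ is the value of $u$ at distance $x$ from the end $a$. Thus the definition of $u_a$ does not involve the orientation.

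A vertex $v$ is \emph{interior} if it has both incoming and outgoing edges. It then carries a real matrix $B_v=(\beta_v(e,\hat e))$, with rows indexed by outgoing edges $e$ and columns by incoming edges $\hat e$, which maps incoming values to outgoing values. These are the forward vertex conditions of \citet{BSKW26}. Given positive proportions $p_{v,\hat e}$ that sum to one, their conditions $K_1$ and $K_2$ are $\beta_v(e,\hat e)=p_{v,\hat e}$ and $\beta_v(e,\hat e)=\sqrt{p_{v,\hat e}}$, respectively. We call $\mathcal N=(\Gamma,(B_v))$ a \emph{network}. For $\kappa>0$, its transfer matrix $\mv M$ has entries $\beta_v(e,\hat e)\exp(-\kappa\ell_{\hat e})$ when $\hat e$ enters the vertex $v$ that $e$ leaves, and zero otherwise.

\begin{assumption}\label{ass}
Every vertex that is not interior has degree one, and the matrix of absolute values $|\mv M|$ has spectral radius less than one.
\end{assumption}

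The second condition holds on every acyclic graph, and for $K_1$ on every graph. We impose Assumption~\ref{ass} on all networks in the statements below.

\subsection{The model}

Let $\Gamma^+$ be obtained by extending each source edge upstream to a half-line. For a directed route $\rho$ in $\Gamma^+$, let $\beta(\rho)$ be the product of the coefficients at the vertices that it passes through. For a function $k$ on $(0,\infty)$, set
\[
\mathsf A_k(z,x):=\sum_{\rho\text{ from }z\text{ to }x}\beta(\rho)\,k(\len\rho).
\]
Write $g_\alpha(t):=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$ and $g_\alpha(t):=0$ for $t\le0$, where $\Gamma(\cdot)$ is the gamma function. With $W$ a white noise on $\Gamma^+$, define
\begin{equation}\label{eq:field}
u(x):=\tau^{-1}\int_{\Gamma^+}\mathsf A_g(z,x)\,dW(z),\qquad g(t):=e^{-\kappa t}g_\alpha(t).
\end{equation}
This is our interpretation of \eqref{eq:spde}. It is the usual semigroup formula for $(\kappa+\partial_\Gamma)^{-\alpha}$. For $\alpha=1$ it is the field of \citet[Proposition~3]{BSKW26} with stationary anchoring. On a tree oriented along or against a river, $K_2$ gives the tail-up or tail-down moving average with kernel $g$.

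Throughout, we write
\[
\nu:=\alpha-\tfrac12,\qquad N:=\lceil\nu\rceil\ge1,\qquad \delta:=\alpha-N\in(-\tfrac12,\tfrac12].
\]
Here $\nu$ is the Mat\'ern smoothness, and the field has derivatives of orders $0,\dots,N-1$.

\subsection{An equivalent local model}

On a cyclic graph, \eqref{eq:field} contains infinitely many routes and is not linear in $B_v$. Both difficulties disappear after an equivalent change of measure.

\begin{proposition}\label{prop:local}
Let $\alpha>1/2$ and $\bar\kappa>0$. There is a function $g^0$, smooth on $(0,\infty)$, supported in $[0,1/2]$ and equal to $g_\alpha$ on $(-\infty,\eta]$ for some $\eta\in(0,1/2)$, with the following property. For every $\kappa\le\bar\kappa$, $\tau>0$ and network, let $u^0$ be given by \eqref{eq:field} with $g^0$ in place of $g$. Then $u$ and $u^0$ have edgewise $C^{N-1}$ versions, and their laws $P$ and $P^0$ are equivalent. Their common Cameron--Martin space contains every $H^{N+1}$ function with compact support in the interior of an edge.
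\end{proposition}

Since $P^0$ does not involve $\kappa$, this parameter cannot be estimated consistently.

\section{What one realisation determines}\label{sec:ident}

\subsection{The field near a vertex}

Collect the coefficients in a matrix $\mv B$ indexed by $\widetilde{\mathcal V}$. We put $\mv B_{ab}=\beta_v(e,\hat e)$ if the tail $a$ of $e$ and the head $b$ of $\hat e$ meet at $v$, and $\mv B_{ab}=0$ otherwise. Let $\mv I_{\out}$ be the diagonal indicator of the tails at interior vertices, and set
\[
\mv S:=\mv B+\mv B^\top,\qquad \mv D:=\mv B\mv B^\top-\mv I_{\out}.
\]
We examine the end $a$ at scale $e^{-t}$ through a normalised Laplace transform,
\begin{equation}\label{eq:Z}
Z_a(t):=p^{\nu+1}\int_0^1e^{-px}\Bigl\{u_a(x)-\sum_{j<N}u_a^{(j)}(0)\frac{x^j}{j!}\Bigr\}dx,\qquad p=e^t,\quad t\ge0 .
\end{equation}

\begin{proposition}\label{prop:spectrum}
Let $\alpha\notin\mathbb N$. For the field $u^0$, the vector $Z(t+1)-Z(t)$ differs from a centred stationary Gaussian process by a term that decays exponentially in mean square. This process has exponentially decaying covariance and spectral density
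\begin{equation}\label{eq:spectrum}
\tau^{-2}f(\lambda)\bigl\{\mv I+q(\lambda)\,\mv S+q(\lambda)^2\,\mv D\bigr\},
\end{equation}
where
\[
q(\lambda):=\frac{\sin\pi\alpha}{\cosh\pi\lambda},\qquad
f(\lambda):=\frac{1-\cos\lambda}{\{1-q(\lambda)^2\}\cosh\pi\lambda}.
\]
\end{proposition}

The three terms in \eqref{eq:spectrum} have different frequency profiles and can therefore be separated. The matrix $\mv S$ shows which ends meet. The matrix $\mv D$ is supported on the tails, and so shows the direction of flow.

\subsection{Recovery of the network}

Fix the intervals $[0,\ell_e]$, and regard their gluing, their orientation and the coefficients as unknown. Let $P_\theta$ be the law of $u$ on $\bigoplus_eC[0,\ell_e]$, where $\theta=(\mathcal N,\alpha,\kappa,\tau)$. We call a network \emph{regular} if no $B_v$ has a zero entry, and \emph{lossless} if every $B_v$ is a square orthogonal matrix. Its \emph{reverse} is obtained by reversing all edges and transposing all $B_v$.

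\begin{theorem}\label{thm:ident}
Consider all parameters $\theta$ with $\mathcal N$ regular and $\alpha\notin\mathbb N$.
\begin{enumerate}
\item[(i)] There is one measurable function of the path which, $P_\theta$-almost surely for every such $\theta$, returns $\alpha$, $\tau$ and $\mathcal N$. If $\mathcal N$ is lossless, it is returned up to reversal.
\item[(ii)] The measures $P_\theta$ and $P_{\theta'}$ are equivalent if $\alpha=\alpha'$, $\tau=\tau'$, and either $\mathcal N'=\mathcal N$ or $\mathcal N$ is lossless and $\mathcal N'$ is its reverse. In all other cases they are mutually singular.
\end{enumerate}
\end{theorem}

An orthogonal matrix with positive entries has size one. Hence, under $K_1$ or $K_2$ with unknown weights, the orientation is determined on every graph other than a path or a circle. The diagonal of \eqref{eq:spectrum} also shows that the path on one outgoing edge $e$ determines $\sum_{\hat e}\beta_v(e,\hat e)^2-1$. At a confluence with proportions $p$ and $1-p$, this number is $-2p(1-p)$ under $K_1$ and zero under $K_2$. The two conditions can thus be told apart without observing either tributary.

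\begin{remark}
\citet{PB14} identify a finite acyclic Gaussian structural equation model from its distribution by assuming equal error variances. No such assumption is needed here. Suppose the noise on the edge $e$ of $\Gamma^+$ is scaled by $\tau_e^{-1}$. Then $(\tau_eu_e)_e$ is the field \eqref{eq:field} with $\tau=1$ and coefficients $\tau_e\beta_v(e,\hat e)/\tau_{\hat e}$. The first term of the spectral density gives each $\tau_e$, and Theorem~\ref{thm:ident} applies to the rescaled network.
\end{remark}

\subsection{Integer orders}

The restriction on $\alpha$ in Theorem~\ref{thm:ident}(i) is necessary, even when the undirected graph and the type of vertex condition are known.

\begin{proposition}\label{prop:integer}
Let $\alpha\in\mathbb N$, $\kappa$ and $\tau$ be known. Consider a star with one outflow, $m\ge\alpha+2$ inflows and condition $K_1$. No measurable function of the path identifies the outflow edge almost surely for all choices of that edge and of the proportions.
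\end{proposition}

\section{Inference}\label{sec:inference}

\subsection{Preliminaries}

Suppose now that $\alpha$ is known and that we observe $Y_i=u(s_i)+\epsilon_i$. The errors are independent $\pN(0,\sigma_\epsilon^2)$ variables, independent of $u$. The sites divide every edge into intervals with lengths between $c_0/n$ and $C_0/n$, for fixed $c_0,C_0>0$. The smallest scale that can be resolved, and the length of the available range of logarithmic scales, are
\[
h:=\begin{cases}n^{-1/(2\alpha)},&\sigma_\epsilon>0,\\ n^{-1},&\sigma_\epsilon=0,\end{cases}
\qquad T:=\log(1/h).
\]
Divide each edge into blocks of length comparable to $h$, each with at least $N+1$ sites. On each block, let $\hat u$ be the least-squares polynomial of degree $N$. Define $\hat Z$ by \eqref{eq:Z} with $\hat u$ in place of $u$.

\begin{corollary}\label{cor:discrete}
Let $\alpha\notin\mathbb N$ and let $\mathcal N$ be regular and not lossless. There is an estimator based on $\hat Z$ that returns the correct gluing and orientation with probability tending to one, and estimates $\mv B$ with error $O_P(T^{-1/2})$.
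\end{corollary}

We may therefore take the directed graph as known when studying the coefficients. Regularity is not assumed from here on.

\subsection{An estimator of a vertex matrix}

Fix an interior vertex $v$ with $m$ inflows and $m'$ outflows. To allow known linear constraints, write
\[
B_v=B_0+\Theta Q^\top,\qquad \Theta\in\R^{m'\times d},\quad d\ge1,
\]
where $B_0$ and $Q\in\R^{m\times d}$ are known and $Q^\top Q=I$. Free coefficients correspond to $d=m$, and rows that sum to one correspond to $d=m-1$. The superscripts $\inn$ and $\out$ denote vectors indexed by the heads and the tails at $v$.

Put $\xi_j^{\inn}:=(-1)^j(u^{\inn})^{(j)}(0)$ and $\xi_j^{\out}:=(u^{\out})^{(j)}(0)$, so that $\xi^{\out}_j=B_v\xi^{\inn}_j$ for $j<N$. Hats denote the same quantities for $\hat u$. Let $\hat B_1=B_0+\hat\Theta_1Q^\top$, where $\hat\Theta_1$ is the solution of least norm to
\[
(B_0+\Theta Q^\top)\,\hat\xi_j^{\inn}=\hat\xi_j^{\out},\qquad j<\min(d,N).
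\]
If $d\le N$, set $\hat B:=\hat B_1$. If $d>N$, these equations leave $d-N$ directions undetermined. Let the columns of $\hat E$ be an orthonormal basis of the vectors in the range of $Q$ that are orthogonal to all $\hat\xi_j^{\inn}$, $j<N$. For $\alpha\notin\mathbb N$, define
\[
\varsigma:=\frac{\sin\pi\alpha}{\pi},\qquad \gamma(t):=\frac1{2\cosh(t/2)},\qquad
\hat F(t):=\varsigma\int_0^T\gamma(t-y)\hat Z^{\inn}(y)\,dy,
\]
and, with $\mathcal I:=[\sqrt T,T-\sqrt T]$,
\begin{equation}\label{eq:estimator}
\hat B:=\hat B_1+\Bigl\{\int_{\mathcal I}(\hat Z^{\out}-\hat B_1\hat F)(\hat Z^{\inn})^\top dt\Bigr\}\hat E\,
\Bigl\{\hat E^\top\!\int_{\mathcal I}\hat F(\hat Z^{\inn})^\top dt\,\hat E\Bigr\}^{-1}\hat E^\top .
\end{equation}
This regresses the outflows, across scales, on the forecast $\hat F$ formed from the inflows. The estimator is well defined with probability tending to one. It does not use $\kappa$, $\tau$ or the rest of the network, and it uses $\sigma_\epsilon$ only through the choice of $h$.

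\subsection{Optimal rates}

There are four regimes, with the following rates $r_n$.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
&Unknowns per outflow&Order&$r_n$\\
\midrule
(a)&$d\le N$&any $\alpha>1/2$&$h^{-(\nu-d+1)}$\\
(b)&$d>N$&$2\alpha\notin\mathbb N$&$\{\pi^{-1}\delta\tan(\pi\delta)\,T\}^{1/2}$\\
(c)&$d>N$&$\alpha-1/2\in\mathbb N$&$T/\pi$\\
(d)&$d>N$&$\alpha\in\mathbb N$&$1$\\
\bottomrule
\end{tabular}
\end{center}
Write $|\cdot|$ for the Frobenius norm, and let $\mathcal Z$ be an $m'\times(d-N)$ matrix of independent standard Gaussian variables. Set $L:=|\mathcal ZG^{-1/2}|$. Here $G=I$ in regime (b), and $G=\int_0^1\mathcal B\mathcal B^\top dt$ in regime (c), where $\mathcal B$ is an independent standard Brownian motion in $\R^{d-N}$.

\begin{theorem}\label{thm:rates}
Let $\mathcal O$ be the open set of $\Theta$ for which Assumption~\ref{ass} holds, with all other parameters fixed.
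\begin{enumerate}
\item[(i)] For every $\Theta\in\mathcal O$, the error $r_n|\hat B-B_v|$ is bounded in probability in regime (a) and converges in law to $L$ in regimes (b) and (c).
\item[(ii)] Let $\Pi$ be any absolutely continuous probability measure on $\mathcal O$. Let $\tilde B_n$ be any estimators, which may use all parameters other than $\Theta$, and set
\[
\Psi(x):=\limsup_{n\to\infty}\int P_\Theta\bigl(r_n|\tilde B_n-B_v|\le x\bigr)\,\Pi(d\Theta).
\]
In regimes (b) and (c), $\Psi(x)\le\Pr(L\le x)$ for all $x>0$. In regimes (a) and (d), $\Psi(x)\to0$ as $x\downarrow0$.
\end{enumerate}
\end{theorem}

Thus $\hat B$ has the optimal rate in (a) and is asymptotically efficient in (b) and (c). In (d), no estimator is consistent on any non-empty open set. The law of $L$ contains no unknown parameters, so it gives asymptotic confidence sets. In regime (b), $L^2$ is $\chi^2$ with $m'(d-N)$ degrees of freedom.

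For example, take the model of \citet{BSKW26}, with $\alpha=1$, measurement noise and $K_1$ at a confluence with one outflow. With two inflows, the optimal error for the flow proportions has order $n^{-1/4}$. With three or more inflows they cannot be estimated consistently, although they can for every non-integer order.

\section{Discussion}\label{sec:discussion}

The order of a directed field decides how much a snapshot says about the network. For integer orders, a vertex reveals $\alpha$ linear relations per outflow and only a bounded amount of further information. For all other orders the information is unbounded, and the direction of flow is a function of the data unless the network is lossless.

The logarithmic rates are very slow. In regime (b), with $\alpha=5/4$, noisy data and $n=10^6$, one has $r_n^2\approx0.44$. Since the constant is optimal, denser sampling is not a practical way to learn free coefficients at a junction of high degree. This supports sharing parameters between junctions, for instance through drainage areas or road classes.

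We have considered centred fields and forward vertex conditions, which excludes continuity at a confluence. Theorem~\ref{thm:ident} allows unknown $\alpha$, whereas Section~\ref{sec:inference} takes it as known. We have not studied the maximum likelihood estimator.

\appendix
\section{Proofs}\label{app:proofs}

The constants $c,C>0$ may change from line to line, and $O_2(\cdot)$ denotes a bound in $L_2(\Omega)$. We write $\mathcal L$ for the Laplace transform. Fix a smooth non-increasing function $\chi$ with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$.

\subsection{Proofs for Section~\ref{sec:model}}

We use the Feldman--H\'ajek theorem in the following form \citep[see][]{Bogachev98}. Let $\mathcal C$ be a bounded, positive and boundedly invertible operator on a separable Hilbert space, with $\mathcal C-I$ Hilbert--Schmidt. Then the centred Gaussian processes indexed by this space with covariances $\langle\mathcal Cf,f'\rangle$ and $\langle f,f'\rangle$ have equivalent laws.

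\begin{proof}[Proof of Proposition~\ref{prop:local}]
\emph{Step 1: the kernel.} Take an integer $i>\alpha$ and let $k$ be the $i$-fold convolution of $\phi:=\chi g_{\alpha/i}$. Then $k$ has compact support, is smooth on $(0,\infty)$, and equals $g_\alpha$ on $(0,1/2]$. For $\sigma\ge0$, the function $e^{-\sigma t}\phi(t)$ is non-negative, non-increasing on $(0,\infty)$ and strictly decreasing near zero. Its integral is therefore positive, and so is its sine transform at every positive frequency. Hence the entire function $\mathcal Lk=(\mathcal L\phi)^i$ has no zeros in $\re s\ge0$.

The function $\psi:=tk'-(\alpha-1)k$ belongs to $C_c^\infty(0,\infty)$, and $(s^\alpha\mathcal Lk)'=-s^{\alpha-1}\mathcal L\psi$. The right side decays faster than any power of $|s|$ in $\re s\ge-1$, and $s^\alpha\mathcal Lk\to1$ along horizontal lines. Integrating along these lines gives $s^\alpha\mathcal Lk(s)=1+O(1/|s|)$ as $|s|\to\infty$ in that half-plane. It therefore contains finitely many zeros, and there are none in $\re s\ge-\varepsilon$ for some $\varepsilon>0$. For large $\lambda$, the function $g^0(t):=\lambda^{1-\alpha}k(\lambda t)$ has the required support and equals $g_\alpha$ near zero. Moreover, on $\re s\ge-\bar\kappa$,
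\begin{equation}\label{eq:g0}
\mathcal Lg^0(s)\ne0,\qquad s^\alpha\mathcal Lg^0(s)=1+O(1/|s|)\quad\text{as }|s|\to\infty .
\end{equation}

\emph{Step 2: sums over routes.} Choose $0<\omega<\omega'<\kappa$ so that Assumption~\ref{ass} holds with $\omega$ in place of $\kappa$. Then the sum of $|\beta|\exp\{-\omega(\ell_{e_1}+\dots+\ell_{e_{r-1}})\}$ over all sequences $(e_0,\dots,e_r)$ of consecutive edges is finite, where $\beta$ is the product of the coefficients along the sequence. A route is determined by its edge sequence and any two of its initial point, final point and length. Hence $\sum_\rho|\beta(\rho)|e^{-\omega\len\rho}\le C$ when the sum is over routes with any two of these prescribed. Integrating over the length, and using the Cauchy--Schwarz inequality for the second bound, we obtain
\begin{equation}\label{eq:schur}
\sup_x\int|\mathsf A_k(z,x)|\,dz\le C\int_0^\infty|k|e^{\omega t}dt,\qquad
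\sup_x\int\mathsf A_k(z,x)^2dz\le C\int_0^\infty k^2e^{2\omega t}dt .
\end{equation}
The same bounds hold with the roles of $x$ and $z$ exchanged.

Let $\mathcal K:=\{k:e^{\omega't}k\in L_2(0,\infty)\}$, which contains $g$ and $g^0$. For $k\in\mathcal K$, the operator $\mathcal T_kf(x):=\int\mathsf A_k(z,x)f(z)\,dz$ is bounded on $L_2(\Gamma^+)$ by Schur's test. Splitting a route at an intermediate point gives
\begin{equation}\label{eq:concat}
\int\mathsf A_{k}(z,y)\,\mathsf A_{\bar k}(y,x)\,dy=\mathsf A_{k*\bar k}(z,x),\qquad k,\bar k\in\mathcal K .
\end{equation}

\emph{Step 3: equivalence.} We have $\mathcal Lg(s)=(s+\kappa)^{-\alpha}$. By \eqref{eq:g0}, the functions $\mathcal Lg/\mathcal Lg^0-1$ and $\mathcal Lg^0/\mathcal Lg-1$ are analytic and bounded by $C/(1+|s|)$ on $\re s\ge-\omega'$. By the Paley--Wiener theorem they are the transforms of some $k_1,k_2\in\mathcal K$. Thus $g=g^0+k_1*g^0$ and $k_1+k_2+k_1*k_2=0$. By \eqref{eq:concat}, $\mathcal U:=I+\mathcal T_{k_1}$ has inverse $I+\mathcal T_{k_2}$, and $\mathsf A_g(\cdot,x)=\mathcal U^*\mathsf A_{g^0}(\cdot,x)$.

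Let $\Gamma_1$ be the compact set of points of $\Gamma^+$ within distance $1/2$ of $\Gamma$, and let $\mathcal R$ be restriction to $\Gamma_1$. For $x\in\Gamma$, the function $f_x:=\tau^{-1}\mathsf A_{g^0}(\cdot,x)$ is supported in $\Gamma_1$, and
\[
u^0(x)=W(\mathcal R^*f_x),\qquad u(x)=W(\mathcal U^*\mathcal R^*f_x).
\]
The operator $\mathcal C:=\mathcal R\,\mathcal U\mathcal U^*\mathcal R^*$ is bounded above and below. By \eqref{eq:schur}, $\mathcal R\mathcal T_{k_1}$ is Hilbert--Schmidt, and hence so is $\mathcal C-I$. This proves the equivalence. Since $\nu>N-1$, Kolmogorov's criterion gives $u^0$ an edgewise $C^{N-1}$ version. The same holds for $u$, because $\mathcal C$ is bounded.

Finally, let $\varphi\in H^{N+1}(\R)$ have compact support in $(0,\ell_e)$. Since $N+1>\alpha$, the function $(s+\kappa)^\alpha\mathcal L\varphi(s)$ is the transform of some $k\in\mathcal K$, and $k*g=\varphi$. Let $z$ be the tail of $e$. Then $\mathsf A_k(z,\cdot)\in L_2(\Gamma^+)$, and $\mathcal T_g$ maps it to $\mathsf A_\varphi(z,\cdot)$, which is $\varphi$ on $e$ and zero elsewhere. Thus $\varphi$ is in the Cameron--Martin space of $P$, which coincides as a set with that of the equivalent measure $P^0$.
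\end{proof}

We record the form of $u^0$ near the ends. Let $W_a$ be the noise within distance $2$ of the end $a$, parametrised by that distance. For a tail $a$ at a source, introduce an additional head $b$ that carries the adjacent noise on the half-line, with coefficient $\mv B^+_{ab}=1$. For the original ends, let $\mv B^+_{ab}=\mv B_{ab}$. The $W_a$ are independent, and for $0\le x\le1$,
\begin{equation}\label{eq:localform}
\begin{aligned}
\tau u^0_b(x)&=\int_0^2g^0(z-x)\,dW_b(z)&&\text{for a head }b,\\
\tau u^0_a(x)&=\int_0^2g^0(x-z)\,dW_a(z)+\sum_b\mv B^+_{ab}\int_0^2g^0(z+x)\,dW_b(z)&&\text{for a tail }a.
\end{aligned}
\end{equation}
On the tails we have $\mv B^+(\mv B^+)^\top=\mv I+\mv D$. Note that $u^0$ is defined for all coefficients, whether or not Assumption~\ref{ass} holds.

\subsection{Proofs for Section~\ref{sec:ident}}

For $t\in\R$, write $W_a[k](t):=e^{t/2}\int_0^2k(e^tz)\,dW_a(z)$. We need the four kernels
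\[
k_0(z):=e^{-z},\qquad k_*(z):=\frac{\sin\pi\delta}{\pi}\frac{z^\delta}{1+z},\qquad
k_\pm(z):=\int_0^\infty e^{-x}g_\alpha(z\pm x)\,dx-\sum_{j<N}(\pm1)^jg_{\alpha-j}(z).
\]
For $x>0$ we have $g_\alpha^{(N)}(x)=\pi^{-1}\sin(\pi\delta)\int_0^\infty y^{-\delta}e^{-xy}dy$. Integrating by parts $N$ times in $k_+$, and summing a geometric series for $\mathcal Lk_-$, gives
\begin{equation}\label{eq:kpm}
k_+(z)=\frac{\sin\pi\delta}{\pi}\int_0^\infty\frac{y^{-\delta}e^{-zy}}{1+y}\,dy,\qquad
\mathcal Lk_-(y)=\frac{(-1)^Ny^{-\delta}}{1+y}.
\end{equation}
All four kernels are $O(z^{\min(\delta,0)})$ at zero. Taylor's formula gives, as $z\to\infty$,
\begin{equation}\label{eq:tails}
k_\pm(z)=\frac{(\pm1)^N}{\Gamma(\delta)}z^{\delta-1}+O(z^{\delta-2}),\qquad
k_*(z)=\frac{\sin\pi\delta}{\pi}z^{\delta-1}+O(z^{\delta-2}).
\end{equation}
Their Mellin transforms $\tilde k(s):=\int_0^\infty k(z)z^{s-1}dz$ therefore exist for $\max(0,-\delta)<\re s<\min(1,1-\delta)$. We use \eqref{eq:kpm} and the identities
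\[
\int_0^\infty\frac{y^{-s}}{1+y}\,dy=\frac{\pi}{\sin\pi s}=\Gamma(s)\Gamma(1-s),\qquad
\int_0^\infty y^{-s}\mathcal Lk(y)\,dy=\Gamma(1-s)\tilde k(s).
\]
They give $\tilde k_0(s)=\Gamma(s)$ and
\begin{equation}\label{eq:mellin}
\tilde k_*(s)=\frac{\sin\pi\alpha}{\sin\pi(s+\alpha)},\qquad
\tilde k_+(s)=\frac{\Gamma(s)\sin\pi\alpha}{\sin\pi(s+\alpha)},\qquad
\tilde k_-(s)=\frac{\Gamma(s)\sin\pi s}{\sin\pi(s+\alpha)}.
\end{equation}
On the line $s=1/2+i\lambda$ we have $\sin\pi s=\cosh\pi\lambda$ and $|\sin\pi(s+\alpha)|^2=\cosh^2\pi\lambda-\sin^2\pi\alpha$. On this line the meromorphic functions in \eqref{eq:mellin} thus satisfy
\begin{equation}\label{eq:line}
\tilde k_+=q\,\tilde k_-,\qquad (1-q^2)|\tilde k_-|^2=|\tilde k_0|^2=\frac{\pi}{\cosh\pi\lambda},\qquad |\tilde k_*|^2=\frac{q^2}{1-q^2}.
\end{equation}

The function $g^0-g_\alpha$ is smooth on $\R$, so $R_b(x):=\int_0^2(g^0-g_\alpha)(z+x)\,dW_b(z)$ is a smooth process. Put $\bar R_b:=R_b^{(N)}(0)$ if $\delta=1/2$ and $\bar R_b:=0$ otherwise. For heads $b$ and tails $a$, define
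\[
\Xi_b:=W_b[k_-]+(-1)^N\bar R_b,\qquad F_b:=W_b[k_+]+\bar R_b,\qquad \zeta_a:=W_a[k_0].
\]

\begin{lemma}\label{lem:rep}
For the field $u^0$ with $\tau=1$, and for $t\ge0$,
\[
Z_b(t)=\Xi_b(t)+O_2(e^{-ct}),\qquad Z_a(t)=\zeta_a(t)+\sum_b\mv B^+_{ab}F_b(t)+O_2(e^{-ct}).
\]
Moreover, $F_b=\varsigma\,\gamma*\Xi_b$ on $\R$.
\end{lemma}

\begin{proof}
Write $g^0=g_\alpha+(g^0-g_\alpha)$ in \eqref{eq:localform}. In the terms with $g_\alpha$, extend the integral in \eqref{eq:Z} to $(0,\infty)$. The error is exponentially small in $p$, since the integrand in braces grows polynomially in $L_2(\Omega)$. Fubini's theorem and scaling then give $W_b[k_-]$, $W_a[k_0]$ and $W_b[k_+]$. The remaining term driven by $W_a$ vanishes on $[0,\eta]$ and is exponentially small in $p$. By Taylor's formula, $R_b(\pm x)$ contributes $(\pm1)^Np^{\nu-N}R_b^{(N)}(0)+O_2(p^{\nu-N-1})$. Since $\nu-N=\delta-1/2$, the two expansions follow.

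By \eqref{eq:mellin} and uniqueness of Mellin transforms, $k_+(z)=\varsigma\int_0^\infty k_-(yz)(1+y)^{-1}dy$. Substituting $y=e^{r}$ gives $W_b[k_+]=\varsigma\,\gamma*W_b[k_-]$. The integral converges in $L_2(\Omega)$ because $W_b[k_-](t)=O_2((1+|t|)^{1/2})$. For $\delta=1/2$ the constants also match, since $\varsigma\int\gamma=\sin\pi\alpha=(-1)^N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spectrum}]
We may take $\tau=1$. The increment $W_a[k](t+1)-W_a[k](t)$ equals $W_a[\nabla k](t)$, where $\nabla k(z):=e^{1/2}k(ez)-k(z)$. Taking increments removes $\bar R_b$, and for $\delta=1/2$ it also removes the leading term in \eqref{eq:tails}. Hence $e^{r/2}|\nabla k(e^r)|\le Ce^{-c|r|}$ for $k=k_0,k_\pm$ in all cases.

Extend each $W_a$ to $(0,\infty)$ by independent noise. This changes $W_a[\nabla k](t)$ by $O_2(e^{-ct})$. After the substitution $z=e^{-y}$, the extended integral is a stationary moving average with kernel $e^{r/2}\nabla k(e^r)$. The Fourier transform of this kernel is $(e^{-i\lambda}-1)\tilde k(1/2+i\lambda)$, by analytic continuation if $\delta=1/2$. By \eqref{eq:line}, $(2\pi)^{-1}|e^{-i\lambda}-1|^2|\tilde k_-|^2=f$. Lemma~\ref{lem:rep} and \eqref{eq:line} now show that the spectral density has head--head block $f\mv I$, tail--head block $fq\mv B$, and tail--tail block
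\[
f\{(1-q^2)\mv I+q^2\mv B^+(\mv B^+)^\top\}=f\{\mv I+q^2\mv D\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
By Proposition~\ref{prop:local} we may work with $P^0$.

\emph{Step 1: the order.} Near the midpoint of an edge, $u^0$ is stationary. By \eqref{eq:g0}, its spectral density is comparable to $(1+\lambda^2)^{-\alpha}$. Let $\Delta_{r,i}$ be its difference of order $r$ and step $2^{-i}$ at the midpoint. For $r>\nu$, the standard deviation of $\Delta_{r,i}$ is comparable to $2^{-i\nu}$. By the Borel--Cantelli lemma, $i^{-2}\le2^{i\nu}|\Delta_{r,i}|\le i$ for all large $i$. Hence, almost surely,
\[
\nu=\lim_{r\to\infty}\limsup_{i\to\infty}\bigl(-i^{-1}\log_2|\Delta_{r,i}|\bigr).
\]

\emph{Step 2: the matrices.} Knowing $\alpha$, we can compute $Z$. The stationary process in Proposition~\ref{prop:spectrum} is ergodic, and the error term is almost surely square integrable in $t$. The empirical covariance of $Z(t+1)-Z(t)$ at lag $y\ge0$ therefore converges almost surely to
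\begin{equation}\label{eq:lags}
\tau^{-2}\{\phi_0(y)\mv I+\phi_1(y)\mv S+\phi_2(y)\mv D\},\qquad \phi_j(y):=\int e^{i\lambda y}f(\lambda)q(\lambda)^j\,d\lambda .
\end{equation}
Since $\sin\pi\alpha\ne0$, the continuous even functions $\phi_0,\phi_1,\phi_2$ are linearly independent. So there are rational lags $y_0,y_1,y_2\ge0$ for which $(\phi_j(y_i))$ is invertible. We take the first such triple in a fixed enumeration, which is a measurable choice in $\alpha$. Solving the three equations gives $\tau$, $\mv S$ and $\mv D$.

\emph{Step 3: the network.} Join two ends when $\mv S_{ab}\ne0$. By regularity and Assumption~\ref{ass}, the connected components are exactly the vertices. Of two joined ends, one is a head and the other a tail, and the same is true of the two ends of an edge. Since $\Gamma$ is connected, the type of one end determines all types. Given the types, $\mv B$ is the tail--head block of $\mv S$. Thus $\mv S$ determines $\mathcal N$ up to reversal.

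The matrix $\mv D$ has blocks $B_vB_v^\top-I$ on the tails of $\mathcal N$. For the reverse network it has blocks $B_v^\top B_v-I$ on the heads of $\mathcal N$. These two matrices agree exactly when both vanish, that is, when $\mathcal N$ is lossless. This proves (i), and hence the singularity in (ii).

\emph{Step 4: equivalence.} Use the same $g^0$ for $\theta$ and $\theta'$, and put $H(x,y):=\int_0^\infty g^0(x+z)g^0(y+z)\,dz$. For a point $x$ of an edge $e$, let $x_a$ be its distance along $e$ from the end $a$. If $x\in e$ and $y\in e'$, then
\[
\tau^2\Cov\{u^0(x),u^0(y)\}=1_{\{e=e'\}}H(|x-y|,0)+\sum_{a,b}\bigl\{\mv S_{ab}H(x_a+y_b,0)+\mv D_{ab}H(x_a,y_b)\bigr\},
\]
where $a$ and $b$ range over the ends of $e$ and $e'$. Indeed, the noise on a common edge with tail $a$ contributes $H(|x-y|,0)-H(x_a,y_a)$. Noise that crosses a vertex to reach exactly one of the points gives the term with $\mv S$. Noise that crosses a vertex to reach both gives $\{\mv B^+(\mv B^+)^\top\}_{ab}H(x_a,y_b)$. Thus $P^0$ depends on the network only through $(\mv S,\mv D)$. In the cases listed in (ii) we obtain $P^0_\theta=P^0_{\theta'}$, so $P_\theta$ and $P_{\theta'}$ are equivalent.
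\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:integer}]
Label the central ends $1,\dots,m+1$, and let $y_a:=(u_a^{(j)}(0))_{j<\alpha}\in\R^\alpha$. On the inflows, the $u_a$ are independent stationary processes with spectral density $(2\pi\tau^2)^{-1}(\kappa^2+\lambda^2)^{-\alpha}$. In the outward coordinate, each has the law of the solution to $(\kappa+d/dx)^\alpha(\tau u_a)=\dot W$ with a non-degenerate Gaussian initial vector $y_a$ that is independent of the noise. By \eqref{eq:field}, the outflow solves the same equation with its own noise and the initial vector $\mv J\sum_bp_by_b$, where $\mv J=\operatorname{diag}((-1)^j)$. Hence the conditional law of the path given $(y_1,\dots,y_{m+1})$ depends on neither the orientation nor the proportions.

Let $\bar P_a$ be the law with outflow $a$, averaged over proportions that are uniform on the simplex. Given the inflow vectors, $\mv Jy_a$ then has a positive density in the interior of their convex hull. Consider the open set where $|y_1|,|y_2|<1$ and the interior of the convex hull of $y_3,\dots,y_{m+1}$ contains the closed unit ball. It is non-empty because $m-1\ge\alpha+1$. On this set, $(y_1,\dots,y_{m+1})$ has a positive density under both $\bar P_1$ and $\bar P_2$. These two measures are therefore not singular, whereas a function identifying the outflow would make them so.
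\end{proof}

\subsection{Proofs for Section~\ref{sec:inference}: upper bounds}

Statements of the form $O_P$ and $o_P$ are preserved when $P^0$ is replaced by the equivalent measure $P$. We therefore work with $u^0$, and return to $P$ for the limit laws.

\begin{lemma}\label{lem:smooth}
For the field $u^0$, uniformly in $x$ and in $0\le t\le T$,
\[
\hat u^{(j)}(x)-u^{(j)}(x)=O_2(h^{\nu-j})\quad(j<N),\qquad \hat Z(t)-Z(t)=O_2(e^{-c(T-t)}).
\]
\end{lemma}

\begin{proof}
Fix a block. Write $u=u_1+u_2$ on it, where $u_1$ is driven by the noise within distance $h$ of the block. Since $|(g^0)^{(j)}(z)|\le Cz^{\alpha-1-j}$, we have $u_1^{(j)}=O_2(h^{\nu-j})$ for $j<N$, and $u_2^{(N+1)}=O_2(h^{\nu-N-1})$. If $\bar u$ is the Taylor polynomial of $u_2$ of degree $N$ at a point of the block, then $(u-\bar u)^{(j)}=O_2(h^{\nu-j})$ for $j<N$.

The block has order $nh$ sites. A fixed fraction of them can be split into groups of $N+1$ sites with mutual distances at least $ch$. After rescaling the block to unit length, the normalised least-squares Gram matrix is thus bounded below. Hence $\hat u^{(j)}(x)=\sum_iw_iY_i$ with $|w_i|\le Ch^{-j}/(nh)$. The fit reproduces $\bar u$. The measurement errors contribute $O_2(\sigma_\epsilon h^{-j}(nh)^{-1/2})=O_2(h^{\nu-j})$. This proves the first bound. Substituting it in \eqref{eq:Z} gives an error $O_2(\sum_{j<N}(ph)^{\nu-j})$, and $\nu-j>0$ for $j<N$.
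\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Use the empirical covariances of $\hat Z(t+1)-\hat Z(t)$ at the three lags in the proof of Theorem~\ref{thm:ident}, with all arguments of $\hat Z$ in $[0,T]$. The errors in Proposition~\ref{prop:spectrum} and Lemma~\ref{lem:smooth} contribute $O_P(1/T)$. The stationary Gaussian process has exponentially decaying covariance, so \eqref{eq:lags} is estimated with error $O_P(T^{-1/2})$. The same then holds for $\mv S$ and $\mv D$. Thresholding the estimate of $\mv S$ at $T^{-1/4}$ finds its support with probability tending to one. Of the two resulting orientations, choose the one whose implied matrix $\mv D$ is closer to the estimate of $\mv D$. By Step 3 of that proof, this choice is correct with probability tending to one.
\end{proof}

From now on we take $\tau=1$, which amounts to rescaling the data. Write $\Xi$, $F$ and $R$ for the vectors indexed by the heads at $v$, and $\zeta$ for the vector indexed by the tails. Let $\mathcal F:=\sigma(W^{\inn})$, so that $\zeta$ is independent of $\mathcal F$. The process $\mathcal B^{\inn}(t):=\int_{e^{-t}}^1z^{-1/2}dW^{\inn}(z)$ is a standard Brownian motion in $\R^m$. Set
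\[
G_T:=I_m\quad\text{in regime (b)},\qquad G_T:=T^{-2}\int_0^T\mathcal B^{\inn}(\mathcal B^{\inn})^\top dt\quad\text{in regime (c)}.
\]
The matrix $G_T$ is almost surely positive definite, and its law does not depend on $T$.

\begin{lemma}\label{lem:info}
In regimes (b) and (c), each of the matrices
\[
\varsigma\int_{\mathcal I}F\,\Xi^\top dt,\qquad
\varsigma^2\iint_{\mathcal I^2}\gamma(t-y)\,\Xi(y)\Xi(t)^\top dy\,dt,\qquad
\int_0^TW^{\inn}[k_*]\,W^{\inn}[k_*]^\top dt
\]
equals $r_n^2\{G_T+o_P(1)\}$.
\end{lemma}

\begin{proof}
Since $F=\varsigma\,\gamma*\Xi$ and $\gamma$ decays exponentially, the first two matrices differ by a boundary term. It is $O_P(1)$ in (b) and $O_P(T)$ in (c), and hence $o_P(r_n^2)$.

In (b), the kernels $e^{r/2}k(e^r)$ decay exponentially without taking increments. The processes are thus stationary moving averages up to $O_2(e^{-ct})$. By the mean ergodic theorem, the first and third matrices divided by $T$ converge to $(\varsigma\int k_+k_-)I$ and $(\int k_*^2)I$. By \eqref{eq:line}, $\varsigma q|\tilde k_-|^2=q^2/(1-q^2)=|\tilde k_*|^2$. Plancherel's theorem shows that the two constants agree, and
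\[
\int_0^\infty k_*^2\,dz=\frac{\sin^2\pi\delta}{\pi^2}\,\Gamma(1+2\delta)\Gamma(1-2\delta)=\frac{\delta\tan\pi\delta}{\pi}.
\]

In (c), \eqref{eq:tails} gives, uniformly in $t\ge0$,
\[
\Xi=(-1)^N\pi^{-1/2}\mathcal B^{\inn}+O_2(1),\quad F=\pi^{-1/2}\mathcal B^{\inn}+O_2(1),\quad W^{\inn}[k_*]=\pi^{-1}\mathcal B^{\inn}+O_2(1).
\]
Since $\varsigma=(-1)^N/\pi$, the first and third matrices equal $\pi^{-2}T^2G_T+O_P(T^{3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(i)]
By \eqref{eq:localform}, $\xi_j^{\inn}=\int_0^2(g^0)^{(j)}dW^{\inn}$ and $\xi_j^{\out}=B_v\xi_j^{\inn}$. The functions $(g^0)^{(j)}$, $j<N$, are linearly independent, so the $\xi^{\inn}_j$ are jointly non-degenerate. In particular, the vectors $Q^\top\xi_j^{\inn}$, $j<\min(d,N)$, are almost surely linearly independent. If $d\le N$, Lemma~\ref{lem:smooth} gives $\hat B-B_v=O_P(h^{\nu-d+1})$, which proves the claim in (a).

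If $d>N$, the same argument gives $B_v-\hat B_1=\Theta Q^\top\hat E\hat E^\top+O_P(h^{\nu-N+1})$. Let $E$ be defined as $\hat E$, but from the $\xi_j^{\inn}$, and chosen to be $\mathcal F$-measurable. Formula \eqref{eq:estimator} does not depend on the choice of basis, so we may assume that $\hat E\to E$ in probability. By Lemmas~\ref{lem:rep} and~\ref{lem:smooth}, the differences
\[
\hat Z^{\inn}-\Xi,\qquad \hat F-F,\qquad \hat Z^{\out}-\zeta-B_vF
\]
are $O_2(e^{-c\sqrt T})$, uniformly on $\mathcal I$. Substituting in \eqref{eq:estimator} and using Lemma~\ref{lem:info} yields
\begin{equation}\label{eq:expansion}
r_n(\hat B-B_v)=U_TE(E^\top G_TE)^{-1}E^\top+o_P(1),\qquad U_T:=\frac{\varsigma}{r_n}\int_{\mathcal I}\zeta\,\Xi^\top dt .
\end{equation}
The components of $\zeta$ are independent, with covariance $\gamma(t-y)\{1-\exp(-2e^t-2e^y)\}$. By Lemma~\ref{lem:info}, the rows of $U_T$ are therefore independent $\pN(0,G_T+o_P(1))$ vectors given $\mathcal F$. So $(U_T,G_T)$ converges in law to a pair $(U_\infty,G_\infty)$, where $G_\infty$ has the law of $G_T$ and the rows of $U_\infty$ are independent $\pN(0,G_\infty)$ vectors given $G_\infty$.

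This convergence is mixing in the sense of R\'enyi: it holds jointly with any fixed random variable, and the limit is independent of that variable \citep[see][]{AE78}. To see this, fix $\varepsilon>0$ and delete the noise at distance more than $\varepsilon$ from $v$. This changes $\zeta(t)$ by $O_2(e^{-ct})$. It changes $\Xi(t)$ by $O_2(e^{-ct})$ in (b), and it changes $\Xi(t)$ and $\mathcal B^{\inn}(t)$ by $O_2(1)$ in (c). In (c), conditioning on $\mathcal F$ shows that the change in $U_T$ has variance $O(T/r_n^2)=o(1)$. Thus $(U_T,G_T)$ changes by $o_P(1)$ in both regimes. The modified pair is independent of the deleted noise. As $\varepsilon\downarrow0$, the deleted noise generates $\sigma(W)$ up to null sets, so bounded functions of it approximate every integrable function of $W$ in $L_1$. This proves the mixing.

Apply this with $E$ and the density $dP/dP^0$. It follows that, under $P$, \eqref{eq:expansion} converges in law to $U_\infty E(E^\top G_\infty E)^{-1}E^\top$, with $E$ independent of $(U_\infty,G_\infty)$. By rotation invariance, $E^\top G_\infty E$ has the law of $G$. The norm of the limit therefore has the law of $L$.
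\end{proof}

\subsection{Proofs for Section~\ref{sec:inference}: lower bounds}

We compare the model with one that is conditionally a Gaussian linear regression on $\Theta$. Let $\mathbb P$ be the joint law of $\Theta\sim\Pi$, the field $u\sim P_\Theta$ and the errors. Under a second law $\mathbb Q$, let $\Theta$ have independent standard Gaussian entries and let $u=u^0+V$. Here $V$ is independent of everything else and vanishes except on the outgoing edges at $v$. On these, the $V_a$ are independent centred Gaussian processes with Cameron--Martin space $H_0^{N+3}(\eta,2)$, extended by zero.

The embedding $H_0^{N+3}(\eta,2)\subset H_0^{N+2}(\eta,2)$ is Hilbert--Schmidt, so $V_a$ has paths in the latter space. By Proposition~\ref{prop:local} and the Cameron--Martin theorem, the law of $u^0+V$ is equivalent to $P_\Theta$ for every $\Theta\in\mathcal O$. Hence $\mathbb P$ has a density $\Lambda(\Theta,u)$ with respect to $\mathbb Q$.

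Work under $\mathbb Q$. Let $\mathcal G\supset\mathcal F$ be generated by all of $W$ except $W^{\out}$, and let $\theta_a^\top$ be the row of $\Theta$ for the tail $a$. After subtracting $\mathcal G$-measurable terms, the observation at distance $x_i$ from $a$ is
\begin{equation}\label{eq:regression}
\theta_a^\top Q^\top\mu(x_i)+\int_0^2g^0(x_i-z)\,dW_a(z)+V_a(x_i)+\epsilon_i,\qquad \mu(x):=\int_0^2g^0(z+x)\,dW^{\inn}(z).
\end{equation}
On all other edges the field is $\mathcal G$-measurable. Let $J_a$ be the $d\times d$ information matrix of the regression \eqref{eq:regression}, given $\mathcal G$. The next lemma shows in particular that $J_a$ is finite. Given $\mathcal G$ and the data, the $\theta_a$ are then independent Gaussian vectors with covariances $(I+J_a)^{-1}$.

To bound $J_a$, define
\[
X(x):=x^{-1/2}W^{\inn}[k_*](-\log x)+R^{(N)}(0)\,g_{1-\delta}(x)+\int_0^xg_{1-\delta}(x-y)R^{(N+1)}(y)\,dy,\qquad x>0 .
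\]
By \eqref{eq:kpm}, $x\mapsto x^{-1}k_*(z/x)$ has Laplace transform $k_+(pz)$. By the definition of $k_+$, the function $g_\alpha(z+x)-\sum_{j<N}g_{\alpha-j}(z)x^j/j!$ has transform $p^{-\alpha}k_+(pz)$. Together with Taylor's formula for $R$ and the identity $g_{N+1}=g_\alpha*g_{1-\delta}$, this gives
\begin{equation}\label{eq:mu}
\mu=\sum_{j<N}\xi_j^{\inn}g_{j+1}+g_\alpha*X\qquad\text{on }(0,\infty).
\end{equation}
The process $X$ is smooth on $(0,\infty)$, and $X(x)=O_2(x^{-1/2}l(x))$ on $(0,1]$. Here $l(x):=(1-\log x)^{1/2}$ if $\delta=1/2$, and $l:=1$ otherwise. For integer $\alpha$ we have $k_*=0$, and $X$ is bounded on $(0,1]$. The last two terms of $X$ are $O_2(x^{-\delta})$, so Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:XX}
\int_h^1XX^\top dx=r_n^2\{G_T+o_P(1)\}\qquad\text{in regimes (b) and (c)}.
\end{equation}

\begin{lemma}\label{lem:J}
There are $\mathcal F$-measurable variables $C_n=O_P(l(h))$ such that, for large $n$, all tails $a$ at $v$ and all $\theta\in\R^d$, with $b:=Q\theta$,
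\[
(\theta^\top J_a\theta)^{1/2}\le\|b^\top X\|_{L_2(h,1)}+C_n|b|+C\sum_{j<N}|b^\top\xi_j^{\inn}|\,h^{j-\nu}.
\]
\end{lemma}

\begin{proof}
The left side is the least norm of a shift of the three noises in \eqref{eq:regression} that produces the mean $b^\top\mu$ at the sites. Suppose that
\begin{equation}\label{eq:split}
\mu=g^0*(\chi f)+\varrho+\Delta,\qquad f\in L_2(0,1),\quad\varrho\in H_0^{N+3}(\eta,2),
\end{equation}
componentwise. Then
\begin{equation}\label{eq:three}
(\theta^\top J_a\theta)^{1/2}\le\|b^\top f\|_{L_2(0,1)}+\|b^\top\varrho\|_{H^{N+3}}+\sigma_\epsilon^{-1}\Bigl\{\sum_i(b^\top\Delta(x_i))^2\Bigr\}^{1/2}.
\end{equation}
If $\sigma_\epsilon=0$, the last term is omitted and $\Delta$ must vanish at the sites.

Let $\vartheta$ be smooth, with $\vartheta=0$ on $(-\infty,2]$ and $\vartheta=1$ on $[3,\infty)$. Let $g_{-\alpha}$ be the convolution inverse of $g_\alpha$. It is a distribution supported in $[0,\infty)$ that equals $x^{-\alpha-1}/\Gamma(-\alpha)$ on $(0,\infty)$. For $0\le y\le1$ and $j<N$, set
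\[
\psi_y:=g_{-\alpha}*\{\vartheta\,g_\alpha(\cdot-y)\},\qquad\varphi_j:=g_{-\alpha}*(\vartheta\,g_{j+1}).
\]
These functions are smooth, jointly in $(x,y)$ for $\psi$, and vanish on $(-\infty,2]$. Writing $\vartheta=1-(1-\vartheta)$ shows that, for $x\ge4$ and $i\ge0$,
\begin{equation}\label{eq:decay}
|\psi_y^{(i)}(x)|\le C_ix^{-\alpha-1-i},\qquad|\varphi_j^{(i)}(x)|\le C_ix^{j-\alpha-i}.
\end{equation}
Thus the $\psi_y$ are bounded in $L_1\cap L_2$, and $\varphi_j\in L_2$ because $j<\nu$. Define $f:=f_1+f_2+f_3$ by
\[
f_1:=X1_{(h,\infty)},\qquad f_2:=\frac1h\int_0^hX(y)\,\psi_{y/h}(\cdot/h)\,dy,\qquad f_3:=\sum_{j<N}\xi_j^{\inn}h^{j-\alpha}\varphi_j(\cdot/h).
\]
By scaling and \eqref{eq:mu},
\[
\Delta:=\mu-g_\alpha*f=\{1-\vartheta(\cdot/h)\}\Bigl\{\sum_{j<N}\xi_j^{\inn}g_{j+1}+g_\alpha*(X1_{(0,h)})\Bigr\},
\]
which is supported in $[0,3h]$. Then \eqref{eq:split} holds with
\[
\varrho:=(g_\alpha-g^0)*(\chi f)+g_\alpha*\{(1-\chi)f\}.
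\]
Indeed, $\varrho$ is smooth and vanishes on $[0,\eta]$. It also vanishes on $[3/2,\infty)$, because the other three terms in \eqref{eq:split} do.

It remains to bound the terms in \eqref{eq:three}. First,
\[
\|f_2\|_{L_2}\le Ch^{-1/2}\int_0^h|X|\,dy=O_P(l(h)),\qquad\|b^\top f_3\|_{L_2}\le C\sum_{j<N}|b^\top\xi_j^{\inn}|\,h^{j-\nu}.
\]
Second,
\[
\|b^\top\varrho\|_{H^{N+3}}\le C\|b^\top f\|_{L_1(0,1)}+C\|b^\top f\|_{C^{N+3}[1/2,2]}.
\]
By \eqref{eq:decay}, the contribution of $f_1+f_2$ to this is $O_P(1)|b|$, and that of $f_3$ is at most $C\sum_j|b^\top\xi_j^{\inn}|h^{j-\nu}$.

Third, suppose that $\sigma_\epsilon>0$. There are $O(nh)=O(h^{-2\nu})$ sites in $[0,3h]$. On this interval, $g_{j+1}\le Ch^j$ and $g_\alpha*(X1_{(0,h)})=O_2(h^\nu l(h))$. This gives the required bound for the last term in \eqref{eq:three}. If $\sigma_\epsilon=0$, carry out the construction with $h':=\min(1,c_0/4)h$ in place of $h$. Then $\Delta$ vanishes at every site, and $\|X\|_{L_2(h',h)}=O_P(l(h))$ can be included in $C_n$.
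\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(ii)]
Let $A_n:=\{r_n|\tilde B_n-B_v|\le x\}$, so that $\Psi(x)=\limsup_n\mathbb P(A_n)$. On $A_n$, the matrix $\Theta$ lies in the ball of radius $x/r_n$ around $(\tilde B_n-B_0)Q$. For any matrix $Q_1$ with $d$ rows and orthonormal columns,
\begin{equation}\label{eq:loewner}
(I+J_a)^{-1}\succeq Q_1\{Q_1^\top(I+J_a)Q_1\}^{-1}Q_1^\top ,
\end{equation}
because the right side is the covariance after conditioning on the components orthogonal to $Q_1$. By the inequality of \citet{Anderson55}, the Gaussian probability of a ball does not decrease if the ball is centred at the mean and the covariance is then made smaller.

\emph{Regimes (a) and (d).} Take for $Q_1$ an $\mathcal F$-measurable unit vector orthogonal to $Q^\top\xi_j^{\inn}$, for all $j<d-1$ in (a) and for all $j<N$ in (d). We have $\|X\|_{L_2(h,1)}=O_P(T)$ in general, and $\|X\|_{L_2(h,1)}=O_P(1)$ for integer $\alpha$. Lemma~\ref{lem:J} therefore gives $Q_1^\top(I+J_a)Q_1=O_P(r_n^2)$ in both regimes. By \eqref{eq:loewner},
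\[
\mathbb Q(A_n\mid\mathcal G,Y)\le\min\bigl[1,\ x\,r_n^{-1}\{Q_1^\top(I+J_a)Q_1\}^{1/2}\bigr].
\]
Hence $\limsup_n\mathbb Q(A_n)\to0$ as $x\downarrow0$. The same holds for $\mathbb P$ by absolute continuity.

\emph{Regimes (b) and (c).} Take $Q_1:=Q^\top E$. For $\theta$ in its range, the sum in Lemma~\ref{lem:J} vanishes. Since $l(h)=o(r_n)$, \eqref{eq:XX} gives
\[
Q_1^\top(I+J_a)Q_1\preceq r_n^2(E^\top G_TE+\varepsilon_nI)
\]
for all $a$, with $\mathcal F$-measurable $\varepsilon_n\ge0$ tending to zero in probability. For a fixed positive definite matrix $H$, put $\Phi(H):=\Pr(|\mathcal ZH^{-1/2}|\le x)$. This function is bounded and continuous. By \eqref{eq:loewner} and Anderson's inequality,
\[
\mathbb Q(A_n\mid\mathcal G,Y)\le\Phi_n:=\Phi(E^\top G_TE+\varepsilon_nI).
\]

We now change the measure without losing the constant. The process $V$ has $N+1$ continuous derivatives in mean square and vanishes near all ends. Lemmas~\ref{lem:rep} and~\ref{lem:smooth}, and hence \eqref{eq:expansion}, thus remain valid for $u^0+V$ and every $\Theta\in\R^{m'\times d}$. So $((\hat B-B_0)Q,\hat u)$ converges to $(\Theta,u)$ in $\R^{m'\times d}\times L_2(\Gamma)$, in $\mathbb Q$-probability. The density $\Lambda$ can be approximated in $L_1(\mathbb Q)$ by bounded continuous functions on this space, and therefore by functions of the data. It follows that $\Lambda_n:=\pE_{\mathbb Q}(\Lambda\mid Y)$ converges to $\Lambda$ in $L_1(\mathbb Q)$. Consequently,
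\[
\mathbb P(A_n)=\pE_{\mathbb Q}(\Lambda_n1_{A_n})+o(1)\le\pE_{\mathbb Q}(\Lambda_n\Phi_n)+o(1)=\pE_{\mathbb Q}(\Lambda\Phi_n)+o(1).
\]
Since $\Phi_n$ is a function of $W$, we may replace $\Lambda$ by $\pE_{\mathbb Q}(\Lambda\mid W)$ in the last expression. By the mixing established in part (i), it converges to $\pE\,\Phi(G)=\Pr(L\le x)$.
\end{proof}

\end{document}
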